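# Maximizing Engagement in Random Social Networks: A Nearly Exact Linear Program for Stable Cores and Small Linear Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k\ge3$, the maximum anchored $k$-core problem is NP-hard to approximate within $n^{1-\varepsilon}$, yet integer programming often solves it on very large networks. We prove that it is tractable on a broad class of random networks. Fix $k\ge 3$ and a degree distribution with finite mean that has a *stable* $k$-core. This nondegeneracy condition holds for Erdős–Rényi graphs above the $k$-core threshold and allows power laws of infinite variance. There is a constant $\beta>0$ such that, with high probability and for all budgets $b\le\beta n$ simultaneously, a polynomial-time algorithm finds an optimal solution. Over the same range, a linear program (LP) of linear size has an additive integrality gap that is $O(\log n)$ in probability. In contrast, if degrees of at least $2k$ have positive probability, the LP relaxation of the model of Kroger, Validi, and Hicks has gap $\Omega(n)$ for small linear budgets. Just below the Erdős–Rényi threshold and for sublinear budgets, every relaxation that uses the budget only as a knapsack constraint is off by an arbitrarily large factor.

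**Keywords:** anchored $k$-core • integer programming • integrality gap • random graphs

## 1. Introduction

Orkut was the leading social network in India until Facebook overtook it in 2010 (Chitnis et al. 2013), and it closed four years later. Bhawalkar et al. (2015) model such declines as cascades in which a user leaves once fewer than $k$ of their friends remain. The survivors form the $k$-core. An operator may pay $b$ users, called *anchors*, to stay unconditionally. The maximum anchored $k$-core problem asks which anchors retain the most other users.

The worst-case theory is discouraging: for every $k\ge3$, approximation within $n^{1-\varepsilon}$ is NP-hard (Bhawalkar et al. 2015). Computation tells a different story. Kroger et al. (2024) remove the $k$-core and apply a *reduced* integer programming (IP) model to the remaining vertices. They solve 14 of their 16 benchmark instances with $b=250$, on graphs with up to two million vertices. Other instances remain unsolved, and they call for stronger inequalities, fixings, and decompositions. This raises two questions. Is the problem easy on typical large networks? If so, which formulation captures that?

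A small example shows what a formulation must avoid. Let $k=3$. User $u$ has six friends $v_1,\dots,v_6$, each of whom has one friend in the core. All other friends of these seven users have degree one, so all seven leave. The LP relaxation of the reduced model nevertheless retains $u$ fully and each $v_i$ by one half, at no cost. It lets the half-engaged $v_i$ count the fully engaged $u$ as two friends. We show that forbidding this double counting removes almost the entire gap on random networks with a stable core and a small budget.

### Our Contributions

Our main result, Theorem 2, concerns uniformly random simple graphs with given degrees. It assumes a fixed $k\ge3$, a limiting degree distribution with finite mean, and a stable $k$-core (Definition 2). For some $\beta>0$ and all budgets $b\le\beta n$, we prove the following.

- The problem is solved **exactly in polynomial time** with high probability.
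- An LP with $O(|V|+|E|)$ variables and constraints exceeds the optimum by only **$O(\log n)$ users**, in probability.

Chitnis et al. (2013) asked what happens to this problem on random graphs, and Theorem 2 answers their question in this regime. The constant $\beta$ depends on $k$ and on the degree distribution, and we do not estimate it.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the formulation. Section 5 proves both conclusions under deterministic conditions, which Section 6 verifies for random networks. Section 7 shows that the LP bound fails for the reduced model, and that it can fail for our model when there is no core. Section 8 concludes.

## 2. Literature Review

Bhawalkar et al. (2015) give polynomial algorithms for $k=2$ and for bounded treewidth. Chitnis et al. (2013) prove NP-hardness on planar graphs, and fixed-parameter tractability there for $k\ge7$. Zhang et al. (2017) and Laishram et al. (2020) propose heuristics. Kroger et al. (2024) study the anchored $k$-core polytope, and Mikesell and Hicks (2022) study the $k$-core polytope. We know of no earlier exact polynomial algorithm or near-tight LP bound for the anchored problem on random networks.

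The $k$-core of a random graph is well understood (Pittel et al. 1996, Janson and Luczak 2007). Sato (2014) studies its robustness. Achlioptas and Molloy (2015) show that, away from the threshold, every vertex outside the core can be peeled in $O(\log n)$ deletions. We borrow two ideas from this literature: a partly peeled graph is uniform given its degrees, and late peeling is subcritical. Our task differs because the anchors are chosen after the graph is seen and can interact. Mehta and Reichman (2022) use local treewidth to obtain subexponential parameterized algorithms for a different problem, stopping bootstrap percolation in random graphs.

Small integrality gaps and efficient branch-and-bound are known for random IPs with a fixed number of constraints (Borst et al. 2023, Dey et al. 2023). Our model has linearly many constraints. Takabe and Hukushima (2016) study the typical behavior of the vertex cover LP by statistical physics methods.

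Our inequalities are a standard disaggregation, analogous to the minimum-degree LP for densest subgraphs in Bhaskara et al. (2012). The contribution is their analysis. Reading LP solutions as integer solutions on a covering graph is an idea from coding theory (Vontobel and Koetter 2005).

## 3. Preliminaries

Fix $k\ge3$. Let $G=(V,E)$ be a simple graph on $n$ vertices. *Peeling* repeatedly deletes a vertex with fewer than $k$ remaining neighbors, and it ends at the $k$-core $K$. Put $R=V\setminus K$. For $v\in R$, put $r_v=k-|N(v)\cap K|$, which is at least one.

**Definition 1 (Solution).** A solution is a pair of disjoint sets $C,A\subseteq R$, the *followers* and the *anchors*, such that every $v\in C$ has at least $r_v$ neighbors in $C\cup A$. For an integer $b\ge0$, $\mathrm{OPT}(b)$ is the largest $|C|$ over solutions with $|A|\le b$.

The optimal value of the maximum anchored $k$-core problem is $|K|+\mathrm{OPT}(b)$ (Kroger et al. 2024, Proposition 1). We omit the constant $|K|$ from all objectives. With $x$ and $y$ indicating $C$ and $A$, the degree constraints of the reduced model are

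$$\sum_{u\in N(v)\cap R}(x_u+y_u)\ge r_vx_v. \tag{1}$$

That model also imposes $x_v+y_v\le1$, $\sum_v y_v\le b$, and $x_v=0$ whenever $\deg(v)<k$.

**Random networks.** Let $D$ be a distribution on the nonnegative integers with $0<\mathbb ED<\infty$. For each $n$, take a graphic degree sequence. Assume that the fraction of entries equal to $j$ tends to $\Pr(D=j)$ for every $j$, and that the average entry tends to $\mathbb ED$. A *random network with degree law $D$* is a uniformly random simple graph with these degrees. We write *whp* for "with probability tending to one." The assumptions imply uniform integrability:

**(U)** For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, any $\delta n$ vertices have degree sum at most $\varepsilon n$. In particular, the maximum degree is $o(n)$.

Define $D^*$ by $\Pr(D^*=j)=(j+1)\Pr(D=j+1)/\mathbb ED$. Let
$$\varphi(s)=\Pr\big(\mathrm{Bin}(D^*,s)\ge k-1\big),$$
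and let $p$ be the largest fixed point of $\varphi$ in $[0,1]$.

**Definition 2 (Stable Core).** $D$ has a stable $k$-core if $0<p<1$ and $\varphi'(p)<1$.

If $0<p<1$, then $\varphi'(p)\le1$ automatically, so the last condition only excludes a tangency.

- The Poisson law with mean $c$ has a stable $k$-core whenever $c$ exceeds the $k$-core threshold $c_k$ (see Janson and Luczak 2007). Conditioning on the degrees then transfers our results to $G(n,c/n)$.
- If $\Pr(D=j)=\Theta(j^{-\alpha})$ for $j\ge1$ with $2<\alpha<3$, then $0<p<1$ for every $k\geq 3$. Indeed, $\varphi(1)<1$ and $\varphi(s)=\Omega(s^{\alpha-2})$ near zero.

For a stable core, put
$$q=\frac{\Pr(\mathrm{Bin}(D^*,p)=k-1)}{p}=\frac{\varphi'(p)}{k-1}<\frac1{k-1},\qquad \mu=p^2\,\mathbb ED .$$

Let $\mathcal T$ be the branching process in which the root has $D$ children and every other vertex has $D^*$ children. We use the following published result.

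**Local convergence.** For any property determined by a ball of fixed radius, the fraction of vertices having it converges in probability to the probability that the root of $\mathcal T$ has it. This follows from Theorem 11 of Bollobás and Riordan (2015) and their $e^{-o(n)}$ lower bound on the probability that the configuration model is simple.

## 4. Strengthened IP Formulation

For each ordered pair $(u,v)$ of adjacent vertices in $R$, variable $z_{uv}$ measures the support that $u$ gives to $v$.

$$
\begin{aligned}
\max\ &\textstyle\sum_{v\in R}x_v &&&&\text{(2a)}\\
&\textstyle\sum_{u\in N(v)\cap R}z_{uv}\ge r_vx_v &&\forall v\in R, &&\text{(2b)}\\
&z_{uv}\le x_v,\quad z_{uv}\le x_u+y_u &&\forall (u,v), &&\text{(2c)}\\
&x_v+y_v\le1 &&\forall v\in R, &&\text{(2d)}\\
&\textstyle\sum_{v\in R}y_v\le b, &&&&\text{(2e)}\\
&x,y,z\ge0. &&&&\text{(2f)}
\end{aligned}
$$

With binary $x$ and $y$, this is a correct model. Let $\mathrm{LP}(b)$ be the value of its LP relaxation. Eliminating $z$ turns (2b) and (2c) into

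$$\sum_{u\in N(v)\cap R}\min\{x_v,\;x_u+y_u\}\ge r_vx_v. \tag{3}$$

These constraints imply (1) and the inequalities in Proposition 8 of Kroger et al. (2024). On the nonnegative orthant they define a convex cone.

Let $H$ be a spanning subgraph of $G[R]$, with the numbers $r_v$ unchanged. Let $P(H)$ be the polytope of points $(x,y)\ge0$ satisfying (2d) and (3), with neighborhoods taken in $H$. Write $P=P(G[R])$.

**Definition 3 (Unfolding).** An unfolding in $H$ is a finite graph $U$ with a map $\pi:V(U)\to R$ that sends edges to edges of $H$ and is injective on every neighborhood. A vertex in $\pi^{-1}(v)$ lies *over* $v$. Each vertex of $U$ is labeled a follower or an anchor, and each follower over $v$ has at least $r_v$ neighbors. The *count vector* of $U$ lists the numbers of followers and anchors over each vertex.

Every nonempty unfolding has an anchor, since otherwise its image could be added to $K$.

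**Proposition 1.** *Count vectors of unfoldings in $H$ satisfy (3) in $H$. Conversely, if $(x,y)\in P(H)$ and $\nu$ is a positive integer with $\nu(x,y)$ integral, then $\nu(x,y)$ is the count vector of an unfolding in $H$.*

**Proof of Proposition 1.** The edges between the followers over $v$ and the vertices over $u$ form a matching. Summing the sizes of these matchings over $u$ gives (3).

For the converse, create $\nu x_v$ followers and $\nu y_v$ anchors over each $v$. Put $t_{uv}=\nu\min\{x_v,x_u+y_u\}$. Make a list in which each neighbor $u$ of $v$ appears $t_{uv}$ times consecutively. Deal this list cyclically to the followers over $v$. Because $t_{uv}\le\nu x_v$, nobody receives the same neighbor twice. By (3), everybody receives at least $r_v$ neighbors.

For each edge $uv$, both $t_{uv}$ and $t_{vu}$ are at most $\nu\min\{x_u+y_u,\,x_v+y_v\}$. Hence some matching between $\pi^{-1}(u)$ and $\pi^{-1}(v)$ covers every vertex that received the other endpoint. These matchings form the unfolding. □

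## 5. Polyhedral Study

This section is deterministic. We give conditions under which an optimal unfolding cannot wind around the graph and therefore splits into true solutions.

Fix an integer $\tau\ge k$. For $A\subseteq V$, *truncated peeling* runs for $\tau$ rounds. Each round simultaneously deletes all vertices outside $A$ that have degree at most $\tau$ in $G$ and fewer than $k$ remaining neighbors. Let $W(A)$ be the set of survivors. Put $W=W(\emptyset)$ and $Z=V\setminus W$. Note that $K\subseteq W$.

**Proposition 2.**

(i) *$W\subseteq W(A)$ and $|W(A)\setminus W|\le\tau^\tau|A|$.*

(ii) *An unfolding with $a$ anchors has at most $\tau^\tau a$ vertices over $Z$.*

(iii) *Every $(x,y)\in P$ satisfies $\sum_v(x_v+y_v)\le|W\setminus K|+\tau^\tau\sum_vy_v$.*

**Proof of Proposition 2.** (i) The inclusion follows by induction on the rounds. Let $X_i$ be the set of vertices that survive round $i$ when $A$ is protected but not otherwise. Each vertex of $X_i\setminus A$ has a neighbor in some $X_j$ with $j<i$, and $X_0=\emptyset$. Thus each vertex of $W(A)\setminus W$ is joined to $A$ by a path in $Z$ of length less than $\tau$. Degrees in $Z$ are at most $\tau$, and $1+\tau+\dots+\tau^{\tau-1}\le\tau^\tau$.

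(ii) Consider a follower over $v\in Z$. The images of its neighbors, together with $N(v)\cap K$, include $k$ distinct neighbors of $v$. One of them was deleted in an earlier round than $v$. Repeating this step reaches an anchor along a path over $Z$ of length less than $\tau$. Now count as in (i).

(iii) For rational points, apply (ii) to the unfolding of Proposition 1 and use (2d) on $W\setminus K$. Continuity gives the general case. □

Call an edge of $G[R]$ *fast* if it meets $Z$. An edge of an unfolding is fast if its image is. A graph is *$\eta$-slow* if it is connected, has at least one edge, and at most an $\eta$ fraction of its edges are fast.

**Definition 4 (Shattered Graph).** Let $0<\eta<1$, and let $L,f\geq 0$ be integers. $G$ is *$(\tau,\eta,L,f)$-shattered* if both of the following hold.

- Every $\eta$-slow subgraph of $G[R]$ has at most $L$ vertices and at most one cycle.
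- Every family of vertex-disjoint $\eta$-slow subgraphs of $G[R]$, each containing a cycle, has at most $f$ members.

For the rest of this section, assume that $G$ is shattered, and put
$$\theta=\eta/12,\qquad \lambda=3\tau^{\tau+1}/\theta .$$
The *kernel* $\mathcal N$ is the union of all $\theta$-slow subgraphs of $G[R]$.

**Proposition 3.** *Every component of $\mathcal N$ has at most one cycle, and at most $f$ components have one.*

**Proof of Proposition 3.** Fix a component $Q$ and a vertex $o$ in it. For an edge $e$ of $Q$, take a shortest sequence of $\theta$-slow subgraphs in which the first contains $o$, the last contains $e$, and consecutive members share a vertex. Nonconsecutive members are disjoint, so each edge lies in at most two members. Their union $J_e$ is therefore $2\theta$-slow. A union of $j$ graphs of the form $J_e$ is connected through $o$ and is $2j\theta$-slow.

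For each vertex $v$ of $Q$, choose a path $P_v$ from $o$ to $v$ inside some $J_e$. Over $\mathrm{GF}(2)$, the edge sets $P_u+uv+P_v$, for $uv\in E(Q)$, span the cycle space of $Q$. Each lies in a union of three graphs $J_e$.

If the cycle space had dimension at least two, a union of six graphs $J_e$ would have two cycles. That union is $\eta$-slow, a contradiction. If the dimension is one, then $Q$ contains an $\eta$-slow subgraph with a cycle. This happens for at most $f$ components. □

Let $F$ contain one edge from each cycle of $\mathcal N$, so $|F|\le f$. Put $H=G[R]-F$. Every $\theta$-slow subgraph of $H$ is a subtree of the forest $\mathcal N-F$.

Call a nonempty connected unfolding *rich* if it has at least $\lambda$ times as many followers as anchors.

**Proposition 4.** *Every spanning tree of a rich unfolding in $G[R]$ is $(\theta/3)$-slow. Every rich unfolding in $H$ maps injectively onto a $(\theta/3)$-slow subtree of $\mathcal N-F$.*

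**Proof of Proposition 4.** Let $U$ be rich with $a\ge1$ anchors. By Proposition 2(ii), it has at most $\tau^{\tau+1}a=(\theta/3)\lambda a$ fast edges. Each spanning tree has at least $\lambda a$ edges. So $U$ and all its spanning trees are $(\theta/3)$-slow.

Now let $U$ be an unfolding in $H$. We claim that $\pi$ is injective on every $(\theta/3)$-slow subtree of $U$. Suppose that $T$ is a counterexample with the fewest edges, say $t$. Then $t\ge2$.

Split $T$ at a centroid into two edge-disjoint subtrees, each with at least $t/3$ edges. One of them is $(\theta/3)$-slow, and by minimality $\pi$ is injective on it. Thus the image of $T$ has at least $t/3$ edges, of which at most $\theta t/3$ are fast. This image is $\theta$-slow and hence is a tree.

However, $T$ has two distinct vertices with the same image. The path between them maps to a nonbacktracking closed walk, which a tree cannot contain. This proves the claim. Applying it to a spanning tree of $U$ completes the proof. □

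**Definition 5 (Small Budget).** A budget $b$ is *small* if there are $n_0$ vertex-disjoint *reserve* solutions, each with one anchor and more than $\lambda$ followers, where
$$n_0>2f+2\max\Big\{\sum_v(x_v+y_v):(x,y)\in P,\ \sum_vy_v\le b+2f\Big\}.$$

**Theorem 1.** *Let $G$ be $(\tau,\eta,L,f)$-shattered, and let $b$ be small.*

(i) $\mathrm{LP}(b)\le\mathrm{OPT}(b)+(2f+1)(L+1)$.

(ii) *Given $\tau$, $\eta$, and $L$, an optimal solution can be found in time $2^{O(L)}n^{O(1)}$.*

**Proof of Theorem 1.** (i) Take an optimal point of the LP, and set $(x_v,y_v)=(0,1)$ at the endpoints of $F$. The result lies in $P(H)$, uses budget at most $b+2f$, and loses at most $2f$ in objective value.

Now let $(x,y)$ be an optimal vertex of $P(H)\cap\{\sum_v y_v\le b+2f\}$. Then $\mathrm{LP}(b)\le\sum_v x_v+2f$. Let $U$ be an unfolding in $H$ with count vector $\nu(x,y)$.

*Every component of $U$ is rich.* At least $n_0-2f$ reserve solutions avoid the endpoints of $F$. By Definition 5, one of them has $x_v+y_v<1$ at all its vertices. Suppose that a component of $U$ has $a$ anchors and fewer than $\lambda a$ followers. Subtract $\varepsilon$ times its count vector from $(x,y)$, and add $\varepsilon a$ times the vector of that reserve solution.

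For small $\varepsilon>0$, the new point is a nonnegative combination of count vectors, so it satisfies (3). It also satisfies (2d) and uses the same budget. Its objective value is larger, a contradiction.

*The point $(x,y)$ is an average of solutions.* By Proposition 4, the components of $U$ are subtrees of the forest $\mathcal N-F$. By (2d), each vertex lies in at most $\nu$ of them. Root the forest, and order the subtrees by increasing depth of their top vertices. Every earlier subtree that meets the current one contains its top vertex. So the subtrees can be colored greedily with $\nu$ colors, with disjoint subtrees in each color class. Each class is a solution, and $(x,y)$ is the average of these $\nu$ solutions.

*Rounding loses at most $L$.* Only one constraint was added to $P(H)$. Thus $(x,y)$ lies on a face of $P(H)$ of dimension at most one, and this face contains all $\nu$ solutions. Binary points of $P(H)$ are vertices, so there are at most two distinct vectors among them. Choose color classes $s$ and $s'$ representing these vectors, possibly with $s=s'$, such that $s$ has at most $b+2f$ anchors.

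Form the union of the trees of $s$ and $s'$. Each edge lies in at most two trees. Each component of the union is therefore $(2\theta/3)$-slow and has at most $L$ vertices.

The vectors $s$ and $s'$ differ on at most one such component. Otherwise, swapping them on one component would give two new binary points with the same midpoint, and these would lie on the same face. Hence $s$ has at least $\sum_v x_v-L$ followers.

Every tree of $s$ has an anchor and at most $L$ vertices. Deleting at most $2f$ trees restores the budget $b$. This gives $\mathrm{LP}(b)\le\mathrm{OPT}(b)+2fL+L+2f$.

(ii) Let $(C,A)$ be an optimal solution. Definition 5 leaves more than $|A|$ reserve solutions disjoint from it. If a component of $G[C\cup A]$ with $a$ anchors were not rich, replacing it by $a$ of these would increase $|C|$. So every component is rich.

By Proposition 4, every spanning tree of such a component is $\theta$-slow, and so has at most $L$ vertices. Hence $G[C\cup A]$ is contained in the union $\mathcal N'$ of all $\theta$-slow trees of $G[R]$ with at most $L$ vertices.

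We compute $\mathcal N'$ by color coding. One can construct $2^{O(L)}\log n$ colorings with $L$ colors such that every set of at most $L$ vertices receives distinct colors in one of them (Alon et al. 1995). For each coloring, vertex $v$, and color set $X$, compute the minimum number of fast edges in a tree that contains $v$ and uses exactly the colors of $X$, once each. The recurrence splits the tree at an edge $vu$ and splits $X$ into two parts. The same recurrence decides whether a given edge lies in $\mathcal N'$.

Because $\mathcal N'\subseteq\mathcal N$, each component of $\mathcal N'$ has at most one cycle. On a rooted tree, dynamic programming solves the problem. Its state records whether the current vertex is a follower, an anchor, or absent, how many of its children are present (capped at $k$), and how many anchors have been used. For a component with a cycle, first enumerate the statuses of the two ends of one cycle edge. A knapsack recursion combines the components. The result is feasible in $G$ and at least as good as $(C,A)$. □

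## 6. Random Networks

Throughout this section, $G$ is a random network whose degree law has a stable $k$-core. Constants depend only on $D$ and $k$ unless other parameters are named.

Fix $A\subseteq V$, and condition on $W(A)$ and on all edges that meet $V\setminus W(A)$. Then **$G[W(A)]$ is uniform among the simple graphs with its degree sequence**. Indeed, replacing it by another such graph does not change the run of truncated peeling.

Give each vertex of a graph one *port* per incident edge, and assign edges to ports uniformly at random. The next bound is a standard switching argument (McKay 1981).

**Proposition 5.** *Let $\Gamma$ be a uniform simple graph on a subset of $V$, with prescribed degrees no larger than those in $G$ and degree sum $M$. The probability that $m$ prescribed disjoint pairs of ports all form edges is at most $(M-2m-o(n))^{-m}$, provided the base is positive. The $o(n)$ term is uniform.*

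**Proof of Proposition 5.** Condition on the first $j-1$ pairs. Suppose the $j$th pair is present, with ports at $u$ and $v$. Choose another oriented edge $u'v'$, not among the prescribed pairs, with $u'\notin N[u]$ and $v'\notin N[v]$. By (U), these closed neighborhoods have degree sum $o(n)$. So there are at least $M-2m-o(n)$ choices.

Replace $uv$ and $u'v'$ by $uu'$ and $vv'$, using the same ports. The new graph is simple and contains the first $j-1$ pairs. It determines both the old graph and the choice. Hence the conditional probability of the $j$th pair is at most $1/(M-2m-o(n))$. □

Call a vertex of a graph *light*, *tight*, or *heavy* if its degree there is less than, equal to, or greater than $k$. A graph with degree sum $M$ is *$\varepsilon$-typical* if:

- $M\ge\mu n/2$;
- the fraction of ports at tight vertices is within $\varepsilon$ of $q$; and
- at most $\varepsilon M/k$ vertices are light.

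**Proposition 6.** *For every $\varepsilon>0$ and all sufficiently large $\tau$, whp $G[W]$ is $\varepsilon$-typical and $|W\setminus K|\le\varepsilon n$.*

**Proof of Proposition 6.** Say that a nonroot vertex of $\mathcal T$ *holds* if it is the top of a subtree in which every vertex has at least $k-1$ children. This has probability $\lim_t\varphi^{\circ t}(1)=p$. The root belongs to the $k$-core of $\mathcal T$ exactly when at least $k$ of its children hold. Its core degree is then the number $X\sim\mathrm{Bin}(D,p)$ of such children. Size-biasing gives
$$\mathbb E[X\mathbf 1_{X\ge k}]=p\,\varphi(p)\,\mathbb ED=\mu,\qquad k\Pr(X=k)=q\mu .$$

As $\tau\to\infty$, the survivors of truncated peeling in $\mathcal T$ decrease to its $k$-core. For fixed $\tau$, survival is a local property. Dominated convergence, local convergence, and (U) now show that $G[W]$ is whp $\varepsilon$-typical for large $\tau$.

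For the second claim, we may assume that $\varepsilon$ is small. Put $\kappa=1-(k-1)q>0$. Take $\tau$ so large that whp $G[W]$ is $\varepsilon$-typical and has at most $\kappa\varepsilon n/4$ light vertices. Delete light vertices one at a time. After each deletion, the remaining graph is again uniform given its degrees.

During the first $\varepsilon n$ steps, the degree sum stays above $\mu n/3$, and the fraction of tight ports stays below $q+O(\varepsilon)$. By Proposition 5, each step changes the number of light vertices by at most
$$-1+(k-1)(q+O(\varepsilon))\le-\kappa/2$$
in conditional expectation. The changes are bounded by $k$. By Azuma's inequality, whp the process stops within $\varepsilon n$ steps. It stops at $K$. □

Because $p<1$, the support of $D$ contains some $d_0$ with $1\le d_0<k$. It also contains a degree greater than $k$. Otherwise $\varphi(s)$ would be a constant less than one times $s^{k-1}$, which forces $p=0$.

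A *pattern* is a finite tree, rooted at a nonleaf, whose nonleaves have degrees in the support of $D$ and whose leaves are marked *core* or *low*. A *copy* is an isomorphic subgraph of $G$ in which nonleaves have no further edges, core leaves lie in $K$, and low leaves have degree $d_0$ in $G$.

**Proposition 7.** *For every pattern there is $\alpha>0$ such that whp $G$ has at least $\alpha n$ copies that are disjoint except at core leaves.*

**Proof of Proposition 7.** With positive probability, a nonroot vertex of $\mathcal T$ has at least $k$ children that hold. Such a vertex lies in the core. So the root of $\mathcal T$ is the root of a copy with some probability $\alpha_0>0$.

Relax the definition by requiring only that core leaves lie in $W$. For every fixed $\tau$, local convergence shows that whp at least $\alpha_0n/2$ vertices are roots of relaxed copies. A vertex $v$ lies in $O(\deg(v))$ relaxed copies, with a constant depending only on the pattern. By Proposition 6 and (U), for large $\tau$ at most $\alpha_0n/4$ relaxed copies meet $W\setminus K$. The others are copies. Their nonleaves and low leaves have bounded degrees, so a greedy choice keeps a constant fraction of them. □

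The next proposition is the main probabilistic step. Its proof takes a union bound over all possible protected sets. The cost of choosing $a$ vertices is offset by the $a-1$ unlikely edges needed to connect their cascades.

**Proposition 8.** *There are constants $\tau$, $\eta$, and $c_0$ such that, for every integer sequence $f=f(n)\to\infty$, whp $G$ is $(\tau,\eta,\lceil c_0\log n\rceil,f)$-shattered.*

**Proof of Proposition 8.** Because $q<1/(k-1)$, some $\xi>1$ satisfies $(q\xi+1-q)\,\xi^{-1/(k-1)}<1$. Choose $\sigma\in(0,1)$ small, then $\varepsilon\in(0,\sigma^2/2]$ small, and then $\gamma>0$, so that

$$\frac{(q+\varepsilon)\xi+\varepsilon\xi/\sigma+\sigma\xi+(1-q+\varepsilon)+\sigma}{(1-3\varepsilon)\,\xi^{1/(k-1)}}\le e^{-\gamma}. \tag{4}$$

Put $\varepsilon'=\varepsilon\mu/(4k)$. By Proposition 6, fix $\tau$ such that whp $G[W]$ is $(\varepsilon/2)$-typical and $|W\setminus K|\le\varepsilon'n$. Call this the *good event*.

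*Step 1: A bound for one protected set.* Fix $A\subseteq V$ with $|A|=a\ge1$. Fix integers $1\le m\le\varepsilon\mu n/2$ and $i\in\{0,1,2\}$. Put $\Gamma=G[W(A)]$. Let $\mathcal E(A,m,i)$ be the event that:

- $\Gamma$ is $\varepsilon$-typical;
- $A$ lies within the vertex set $S$ of a single component of $\Gamma-K$;
- exactly $m$ edges of $\Gamma$ meet $S$; and
- the cycle space of $G[S]$ has dimension at least $i$.

With $B=4/(\sigma^2\mu)$, we claim that

$$\Pr\big(\mathcal E(A,m,i)\big)\le \xi^a\,(Bm/n)^{a-1+i}\,e^{-\gamma m}. \tag{5}$$

Condition on $W(A)$ and on the edges meeting its complement. We may assume that the resulting degree sequence is $\varepsilon$-typical. Its sum $M$ then satisfies $m\le\varepsilon M$. Below, degrees are taken in $\Gamma$.

Suppose that the event occurs. Declare the vertices of $A$ discovered and their ports open. Repeatedly take the first open port, reveal its partner, and close both. If the partner belongs to an undiscovered vertex of $S$, discover that vertex and open its other ports. This process ends after $m$ steps.

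A neighbor of $S$ outside $S$ lies in $K$ and has a neighbor outside $K$, so it is heavy. Each step therefore has one of the five types below. The table bounds the number of possible partners, given the earlier steps. It also assigns a weight to each type, where $\zeta=\sigma^2M/(2m)\ge1$.

| Type of step | Number of such steps | Possible partners | Weight |
|---|---|---|---|
| discovers a tight vertex | $t$ | $(q+\varepsilon)M$ | $\xi$ |
| discovers a light vertex | $\ell$ | $\varepsilon M$ | $\xi/\sigma$ |
| discovers a heavy vertex | $h$ | $M$ | $\sigma\xi$ |
| hits an open port | $g$ | $2m$ | $\zeta/\sigma$ |
| leaves $S$ | the rest | $(1-q+\varepsilon)M$ | $1$ |

We have $|S|=a+t+\ell+h$, and $G[S]$ has $t+\ell+h+g$ edges. Three inequalities follow.

First, the bound on the cycle space gives $g\ge a-1+i$.

Second, peel $\Gamma$ down to $K$. Every edge meeting $S$ disappears when a vertex of $S$ is deleted, and each deletion removes at most $k-1$ edges. Thus $m\le(k-1)(a+t+\ell+h)$.

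Third, in this peeling a tight vertex of $S$ has at least one neighbor deleted before it, and a heavy vertex has at least two. These neighbors lie in $S$. Thus $t+2h\le t+\ell+h+g$, that is, $h\le \ell+g$.

Together these give
$$\xi^{\,a+t+\ell+h-m/(k-1)}\;\sigma^{\,h-\ell-g}\;\zeta^{\,g-(a-1+i)}\ge1 .$$
Equivalently, the product of the step weights is at least $\xi^{m/(k-1)-a}\zeta^{a-1+i}$.

Call the sequence of types and partners a *record*. By the table, the total weight of all possible records is at most the $m$th power of $M$ times the numerator in (4). Dividing by the minimum weight bounds the number of records. Each record prescribes $m$ pairs of ports, which by Proposition 5 occur with probability at most $((1-3\varepsilon)M)^{-m}$ for large $n$. By (4), the event has probability at most $\xi^a\zeta^{-(a-1+i)}e^{-\gamma m}$. Since $1/\zeta\le Bm/n$, this proves (5).

*Step 2: Summing over protected sets.* Consider sets $A$ with $1\le a\le\max\{1,2\eta m\}$. We have
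$$\binom na\xi^a(Bm/n)^{a-1+i}\le n^{1-i}(Bm)^{i-1}(e\xi Bm/a)^a .$$
For small enough $\eta$, the last factor is $O(e^{\gamma m/2})$ throughout this range of $a$. The expected number of these sets for which $\mathcal E(A,m,i)$ occurs is therefore
$$O\big(n^{1-i}m^ie^{-\gamma m/2}\big).$$
Summing over $m$ gives three conclusions.

- With $i=0$: whp no such event occurs with $m\ge(4/\gamma)\log n$.
- With $i=2$: whp no such event occurs.
- With $i=1$: the expected number of events is $O(1)$, so whp at most $f$ occur.

*Step 3: Slow subgraphs.* Assume the good event, and let $J$ be an $\eta$-slow subgraph of $G[R]$. Put $A=V(J)\cap Z$. If this set is empty, let $A$ be any single vertex of $J$. Then $|A|\le\max\{1,2\eta|E(J)|\}$, which is $O(\eta n)$.

By Proposition 2(i), $W(A)$ arises from $W$ by adding at most $\tau^\tau|A|$ vertices, each of degree at most $\tau$. Decrease $\eta$, if necessary, so that $G[W(A)]$ is $\varepsilon$-typical and $|W(A)\setminus K|\le2\varepsilon'n$.

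The graph $J$ lies in one component $S$ of $G[W(A)]-K$. The number $m$ of edges of $G[W(A)]$ meeting $S$ satisfies
$$|E(J)|\le m\le(k-1)|S|\le\varepsilon\mu n/2 .$$
So $\mathcal E(A,m,i)$ occurs for every $i\le2$ that does not exceed the dimension of the cycle space of $J$. Disjoint subgraphs $J$ give different sets $A$. The three conclusions of Step 2 now give Definition 4 with $c_0=5/\gamma$. □

**Theorem 2.** *Fix $k\ge3$ and a degree law $D$ with finite mean and a stable $k$-core. There are a constant $\beta>0$ and a deterministic polynomial-time algorithm, both depending only on $D$ and $k$, with the following property. Let $\omega(n)\to\infty$ arbitrarily slowly, and let $G$ be a random network with degree law $D$. Then whp, for every integer $0\le b\le\beta n$:*

(i) *the algorithm returns a maximum anchored $k$-core with budget $b$; and*

(ii) $0\le\mathrm{LP}(b)-\mathrm{OPT}(b)\le\omega(n)\log n$.

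**Proof of Theorem 2.** We may assume that $\omega\le\log n$. Take $\tau$, $\eta$, and $c_0$ from Proposition 8. Put $f=\lfloor\sqrt\omega\rfloor$ and $L=\lceil c_0\log n\rceil$. Then $G$ is whp shattered, and $\lambda$ is a constant. It remains to show that the budgets are small.

Choose $d>k$ in the support of $D$ and an integer $s>\lambda$. Consider the pattern whose nonleaves form a path $v_1,\dots,v_s$ and all have degree $d$. Vertex $v_s$ has $k-1$ core leaves, and every other $v_j$ has $k-2$. All remaining leaves are low.

In a copy, peeling deletes the low leaves and then $v_1,\dots,v_s$ in order. So these vertices lie in $R$. Anchoring one low leaf of $v_1$ makes all $s$ path vertices followers. Proposition 7 thus gives $n_0\ge\alpha n$ reserve solutions whp, for some constant $\alpha>0$.

By Proposition 6, some second truncation parameter $\tau'$ leaves whp at most $\alpha n/8$ survivors outside $K$. Put $\beta=\alpha/(16\,\tau'^{\,\tau'})$. For large $n$, every $b\le\beta n$ satisfies $b+2f\le2\beta n$. Proposition 2(iii), applied with $\tau'$, bounds the maximum in Definition 5 by $\alpha n/4$. Thus all these budgets are small.

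Theorem 1 now applies. Its gap bound $(2f+1)(L+1)$ is at most $\omega\log n$ for large $n$, and its running time is polynomial. If $\mathcal N'$ has a component with two cycles, which whp does not happen, the algorithm stops and returns $K$. □

The reserve solutions also give $\mathrm{OPT}(b)\ge b$. So $\mathrm{LP}(b)/\mathrm{OPT}(b)\to1$ in probability whenever $b\le\beta n$ and $b/\log n\to\infty$.

## 7. Limits of the LP Bound

We first show that Theorem 2(ii) fails for the reduced model. The hypothesis on large degrees below holds for Poisson laws and power laws.

**Theorem 3.** *Suppose that $D$ has a stable $k$-core and $\Pr(D\ge2k)>0$. There are $\alpha,\beta>0$ such that whp, for every $b\le\beta n$, the LP relaxation of the reduced model exceeds $\mathrm{OPT}(b)$ by at least $\alpha n$. This remains true after adding the inequalities and fixings of Propositions 8–10 of Kroger et al. (2024).*

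**Proof of Theorem 3.** Choose $d\ge2k$ in the support of $D$. Consider the pattern whose root has degree $d$ and has $2k$ children of degree $d$. Each of these children has $k-2$ core leaves, and all other leaves are low.

In a copy, each of the $2k$ children has only $k-1$ neighbors of degree at least $k$. So these children and the root lie in $R$. We have $r_v=2$ at the children and $r_v=k$ at the root.

Proposition 7 gives whp at least $\alpha n$ copies with disjoint nonleaves. Set $x_v=1$ at their roots and $x_v=1/2$ at the $2k$ children. Set all other variables to zero. This point satisfies (1) and has value at least $(k+1)\alpha n$. It also satisfies the additional constraints, because $y=0$ and $x$ vanishes at all vertices of degree at most $k$.

On the other hand, Propositions 2(iii) and 6 give $\mathrm{OPT}(b)\le\alpha n$ whp for all $b\le\beta n$, once $\beta$ is small enough. □

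Without a core, Theorem 2(ii) can fail, and inequalities that do not involve the budget cannot repair it.

**Theorem 4.** *For every $k\ge3$ and $\rho>0$, there is $\delta>0$ with the following property. Fix $c\in(c_k-\delta,c_k)$, and let $G=G(n,c/n)$ and $1\le b=o(n)$. Then whp $\mathrm{OPT}(b)\le4b$, while the convex hull of all solutions contains a point with $\sum_v y_v\le b$ and $\sum_v x_v\ge\rho b$.*

**Proof of Theorem 4.** Pittel et al. (1996) show that $K$ is whp empty for $c<c_k$. They also show that there is $\kappa>0$ such that, for every $c'>c_k$, the $k$-core of $G(n,c'/n)$ whp has at least $\kappa n$ vertices.

Take $c'=c_k+\delta$, and obtain $G$ from $G(n,c'/n)$ by deleting edges at random. Whp at most $\delta n$ edges are deleted. Anchoring their endpoints gives a solution with at most $2\delta n$ anchors and at least $(\kappa-2\delta)n$ followers. Give this solution weight $b/(2\delta n)$, and give the empty solution the remaining weight. The resulting point has $\sum_v y_v\le b$ and $\sum_v x_v\ge b(\kappa-2\delta)/(2\delta)$. This is at least $\rho b$ for small $\delta$.

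For the upper bound, a standard first-moment estimate gives $\varepsilon>0$ such that whp every set $S$ of at most $\varepsilon n$ vertices spans at most $1.2|S|$ edges. Because $p=0$, local convergence gives $|W|\le\varepsilon n/2$ whp for large $\tau$. By Proposition 2(iii), every solution with $|A|\le b$ then has $|C\cup A|\le\varepsilon n$. Counting degrees gives $3|C|\le2.4(|C|+b)$, and so $|C|\le4b$. □

## 8. Conclusion and Future Work

On random networks with a stable $k$-core, the maximum anchored $k$-core problem is solvable in polynomial time, whp, for all budgets up to a small constant fraction of the network. Over that range, bounding each edge's support by the engagement of its recipient gives a linear-size LP whose gap is logarithmic in probability. Both results follow from one fact: every connected set of users that is worth anchoring is small and nearly a tree, and the union of all such sets has at most one cycle per component.

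The results are asymptotic, and we have not tested Formulation (2) on benchmark instances. We do not know whether exact polynomial-time optimization extends to all budgets, to the critical case, or to graphs with no core. Theorem 4 shows that, just below the Erdős–Rényi threshold, a near-tight relaxation must use the budget in more than one knapsack constraint. Extending the analysis to networks with many triangles is another natural direction.
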